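# Heterogeneous Memories in Network Games: Sharp Conditions for the Convergence of Smooth Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Soh and Piliouras showed that smooth fictitious play (SFP) approaches quantal response equilibria (QRE) in competitive networks and in star-shaped coordination networks, when agents differ in their initial beliefs. We let every agent also weight the past in its own way, so that learning rates may overtake one another forever and beliefs need not homogenize. We analyze the exact discrete-time process.

In competitive networks, suppose that no agent's weight on round $t$ decays faster than $t^{-p}$. If $p\le 1/2$, every agent converges to the unique QRE. If $p\le 1$, the time-averaged distance to it vanishes. Both thresholds are optimal, and so is our rate of convergence.

In coordination networks on any graph, SFP converges to a single QRE with no restriction on the relative learning rates of finitely many groups of agents. With a continuum of unrelated learning rates it can oscillate forever.

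## 1 Introduction

Under smooth fictitious play, an agent averages what it has seen of its opponents and plays a logit response to the average. Hu, Soh and Piliouras [10, 11] study this rule on a network of populations whose members start from different beliefs. The main result of [10] is convergence to the unique QRE in weighted zero-sum networks, and to the set of QRE in coordination networks made of stars. It is proved in a continuous-time limit, with a moment closure approximation for the mean belief.

In that model all agents give the same weight to every observation. Differences in beliefs therefore shrink like $1/t$ in every game, and the system is asymptotically homogeneous. Experimental subjects, however, differ considerably in how they weight old and recent observations [4], and independently designed algorithms have no reason to share a learning rate. This kind of heterogeneity does not fade. If relative learning rates keep changing, there is not even a limiting differential equation. We therefore ask:

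*How differently may agents remember the past before SFP stops converging in network games?*

**Model and Solutions.** Each agent $k$ has a *memory*, a sequence of weights $w_k(t)$ on the observations of rounds $t=1,2,\dots$. The model of [10] is $w_k\equiv1$. We impose the usual Robbins–Monro conditions on the resulting learning rates and make no approximation.

For network competition, the answer depends on how much agents may favor *early* observations. Suppose that $t^pw_k(t)$ is nondecreasing for every agent. Theorems 1 and 4 give the following classification.

| Range of $p$ | Behavior in competitive network games |
|---|---|
| $p\le 1/2$ | Every agent converges to the unique QRE. |
| $1/2<p\le1$ | The time-averaged distance to the QRE vanishes, but play can fail to converge. |
| $p>1$ | Play can stay away from the QRE forever. |

The first row contains every profile of nondecreasing weights, that is, every form of recency bias allowed by the model. We also obtain a tight rate. In the model of [10], each agent's strategy is within $O(1/t)$ of equilibrium (Corollary 1).

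For network coordination, no bound of this type is needed. On any graph, and more generally in any weighted potential network game, SFP converges to a single QRE if the agents fall into finitely many groups with comparable learning rates inside each group (Theorem 2). This covers all finite populations. The hypothesis cannot be dropped (Theorem 5). Both positive results extend to geometric discounting and to agents who see only sampled actions (Theorem 3).

**Related Works.** When all agents use one learning rate, convergence of SFP is known in potential games [9] and in zero-sum and potential polymatrix games [5]. Finite-time bounds for zero-sum games appear in [6]. Thus the new point in Theorem 2 is the freedom in the learning rates, not the removal of the star structure. Fudenberg and Takahashi [7] give conditions under which a population with heterogeneous beliefs behaves like a representative agent.

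The closest results on unequal learning rates are those of Arslantas et al. [2], for two-player zero-sum games in which the ratio of the rates tends to a positive limit, and of Leslie and Collins [13], for rates that separate into ordered time scales. See also [15] for Markov potential games. These works treat payoff-based feedback, which we do not. Our theorems allow any network, and ratios of learning rates that are neither convergent, nor bounded, nor ordered.

We borrow three ideas. The evolution of the Kullback–Leibler divergence in weighted zero-sum networks was computed for continuous-time Q-learning by Leonardos, Piliouras and Spendlove [12]. Dividing such a divergence by the learning rate is standard in online optimization [8]. Our auxiliary Lemma 2 combines curve selection with Ax's theorem [3], an argument also used for Gaussian mixtures (see [17], which credits it to Wang, and compare [1]). We claim no novelty for that lemma.

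## 2 Preliminaries

**Population Network Games.** Let $(V,E)$ be a finite graph, and let $V_i$ be the set of neighbors of $i$. Vertex $i$ carries a population, which is a probability space $(N_i,\nu_i)$ of agents. In a finite population, $\nu_i$ is uniform. The agents of population $i$ have a finite strategy set $S_i$ with simplex $\Delta_i$, and $\Delta=\prod_i\Delta_i$. Payoffs are
$$r_i(x)=\sum_{j\in V_i}x_i^\top A_{ij}x_j,\qquad x\in\Delta .$$

The game $\Gamma$ is *competitive* if $\sum_i\omega_ir_i\equiv0$ on $\Delta$ for some constants $\omega_i>0$. It is a *weighted potential* game if, for some $\omega_i>0$ and some polynomial $\Phi$,
$$\omega_i\big(r_i(x_i',x_{-i})-r_i(x)\big)=\Phi(x_i',x_{-i})-\Phi(x)\qquad(x\in\Delta,\ x_i'\in\Delta_i).$$
Every *coordination* game, meaning $A_{ij}=A_{ji}^\top$ on all edges, is of this kind, with $\omega_i=1$ and $\Phi=\frac12\sum_ir_i$.

Let $v_i(x)$ be the vector $\sum_{j\in V_i}A_{ij}x_j$, shifted by a constant so that its entries sum to zero. Fix $\beta>0$, and let
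$$f_i(u)_s=\frac{e^{\beta u_s}}{\sum_{s'\in S_i}e^{\beta u_{s'}}}$$
be the logit map. A *QRE* [16] is a point $x^*\in\Delta$ with $x_i^*=f_i(v_i(x^*))$ for all $i$. One exists by Brouwer's theorem.

**Smooth Fictitious Play.** An agent $k\in N_i$ has arbitrary initial beliefs $\mu_j(k,1)\in\Delta_j$ for $j\in V_i$, a prior weight $\lambda_k\ge0$, and a memory $w_k(t)\ge0$ with $\lambda_k+w_k(1)>0$. These data are measurable in $k$. In round $t\ge1$ the agent plays $x_k(t)=f_i(v_i(\mu(k,t)))$. It observes the mean play $\bar x_j(t)=\int_{N_j}x_l(t)\,d\nu_j(l)$ of each neighbor and sets
$$\mu_j(k,t+1)=\frac{\lambda_k\mu_j(k,1)+\sum_{\tau\le t}w_k(\tau)\bar x_j(\tau)}{W_k(t)},\qquad W_k(t)=\lambda_k+\sum_{\tau\le t}w_k(\tau).\tag{1}$$
Its *learning rate* is $\alpha_k(t)=w_k(t)/W_k(t)$. We write $\bar\alpha(t)=\sup_k\alpha_k(t)$. Any sequence of rates in $[0,1)$ comes from a memory: take $W_k(0)=\lambda_k=1$ and $W_k(t)=W_k(t-1)/(1-\alpha_k(t))$.

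**Assumption 1.** *For every agent, $\sum_t\alpha_k(t)=\infty$, or equivalently $W_k(t)\to\infty$. Moreover, $\sum_t\bar\alpha(t)^2<\infty$.*

For a quantity $q_k$ attached to agents, we write $\langle q_k\rangle=\sum_i\omega_i\int_{N_i}q_k\,d\nu_i(k)$. In formulas about agent $k$, the index $i$ denotes its population. Norms are Euclidean unless marked. The letter $C$ denotes constants independent of $t$ and $k$. They may depend on the game, on $\beta$ and on the profile of memories.

## 3 Belief Dynamics with Heterogeneous Memories

Beliefs affect play only through the vector $u_k(t)=v_i(\mu(k,t))$, which lies in the compact convex set $U_i=v_i(\Delta)$. Write $\bar v_i(t)=v_i(\bar x(t))$.

**Proposition 1 (Exact Individual Dynamics).** *Every agent satisfies $x_k(t)=f_i(u_k(t))$ and*
$$u_k(t+1)=u_k(t)+\alpha_k(t)\big(\bar v_i(t)-u_k(t)\big).\tag{2}$$
*If $W_k(t)\to\infty$ for all $k$ and $\bar x(t)\to x^*$, then $x^*$ is a QRE, and every agent has $\mu_j(k,t)\to x_j^*$ and $x_k(t)\to x_i^*$.*

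When this conclusion holds, we say that *SFP converges to $x^*$*.

With a common memory and prior weight, the difference between two agents' beliefs is proportional to $1/W(t)$. This is the quadratic decay of the variance found in [10]. With different memories the variance need not vanish (Theorem 5), so we cannot reduce to a homogeneous system. We instead follow each agent with the divergence
$$D(u,u')=\psi_i(u)-\psi_i(u')-f_i(u')\cdot(u-u'),\qquad \psi_i(u)=\tfrac1\beta\ln\sum_{s\in S_i}e^{\beta u_s}.$$
It equals $\beta^{-1}\mathrm{KL}(f_i(u')\,\|\,f_i(u))$.

**Lemma 1.** *There is $\ell\in(0,\beta]$ such that, for all $i$ and all $u,u'\in U_i$:*

1. *$\frac\ell2\|u-u'\|^2\le D(u,u')\le\frac\beta2\|u-u'\|^2$ and $\ell\|u-u'\|\le\|f_i(u)-f_i(u')\|\le\beta\|u-u'\|$;*
2. *$D(u,u')+D(u',u)=(f_i(u)-f_i(u'))\cdot(u-u')$;*
3. *$D(u',u)\ge(1-C\|u-u'\|)\,D(u,u')$.*

## 4 Convergence of Smooth Fictitious Play with Heterogeneous Memories

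### 4.1 Network Competition

**Definition 1.** The system has *primacy at most $p$*, where $p\in\mathbb R$, if $t\mapsto t^pw_k(t)$ is nondecreasing for every agent, and $\lambda_k\le\Lambda w_k(1)$ for some constant $\Lambda$.

The condition becomes weaker as $p$ grows. It does not compare one agent's learning rate with another's.

**Theorem 1 (Convergence in Network Competition).** *Let $\Gamma$ be competitive. It has a unique QRE $x^*$. Suppose that Assumption 1 holds and that the system has primacy at most $p$.*

*(a) If $p<1$, then for all $t\ge1$,*
$$\Big\langle\frac{\|x_k(t+1)-x_i^*\|^2}{\alpha_k(t)}\Big\rangle\le C\,t^{2p-1}.$$

*(b) If $p\le1/2$, then SFP converges to $x^*$.*

*(c) If $p\le1$, then $\frac1T\sum_{t\le T}\langle\|x_k(t)-x_i^*\|^2\rangle\to0$.*

*Proof sketch.* We weight each agent's divergence from $x^*$ by $t^{-p}/\alpha_k(t)$. The interaction terms then cancel by the zero-sum property, and the weighted sum $L$ eventually decreases. This gives (c). It does not give (b), because a fast learner has a very small weight in $L$.

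For (a) and (b) we need the exact decay $L=O(t^{p-1})$. Fast learners dissipate their share of $L$ quickly enough in any case. Slow learners are shown to be close to $x^*$, where $D$ is almost symmetric, and there they dissipate at the required rate up to a summable error. Appendix B has the full proof. ∎

The exponent in (a) is attained for every $p<1$. The case $p=0$ below contains the model of [10].

**Corollary 1 (Exact Rate).** *Let $\Gamma$ be competitive, let $w_k(t)=t^{-p}$ with $p<1$, and let the $\lambda_k$ be bounded. Then*
$$\sup_k\|x_k(t)-x_i^*\|=O(t^{p-1}).$$
*The order is exactly $t^{p-1}$ whenever two agents of one population have the same positive prior weight and different initial strategies.*

### 4.2 Network Coordination

**Definition 2.** The system has *finitely many time scales* if each population can be partitioned into finitely many measurable groups $g$ of positive mass such that
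$$a_g(t)\le\alpha_k(t)\le Ma_g(t)\qquad(k\in g,\ t\ge1)$$
for some nonnegative sequences $a_g$ and some constant $M$.

The sequences of different groups may be unrelated, and they may vanish for arbitrarily long periods. Finite populations always qualify, with one agent per group.

**Theorem 2 (Convergence in Network Coordination).** *Let $\Gamma$ be a weighted potential game, for example a coordination game on any graph. If Assumption 1 holds and the system has finitely many time scales, then SFP converges to a single QRE.*

*Proof sketch.* The potential plus the agents' entropy eventually increases, and this forces consensus within each group. Monotonicity alone is not enough, since even cyclic coordinate ascent can fail to converge [18]. It does show that a group eventually moves appreciably only while its beliefs are nearly consistent with current play.

Now choose a limit point at which as few groups as possible are consistent. If the process did not converge, those groups would have infinitely many equilibria with the other groups held fixed. The logit equations exclude this. Appendix C has the full proof. ∎

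### 4.3 Discounting and Sampled Observations

We say that observations are *sampled* if agent $k$ uses in (1), in place of $\bar x_j(t)$, a random point of $\Delta_j$ whose conditional mean given the past is $\bar x_j(t)$. An example is the realized action of a uniformly drawn member of population $j$. Memories remain deterministic.

**Theorem 3 (Robustness).**

*(a) Given $\Gamma$, $\beta$ and $p<1/2$, there is $\alpha_0>0$ such that Theorems 1(b) and 2 remain true when $\sum_t\bar\alpha(t)^2<\infty$ is weakened to $\bar\alpha(t)\le\alpha_0$ for all large $t$.*

*(b) For finite populations with sampled observations, Theorem 2 holds almost surely, with a possibly random limit. So does Theorem 1(b), provided that $\bar\alpha(t)=O(t^{-q})$ for some $q>1/2$.*

Part (a) covers geometric discounting with agent-specific discount factors close to one.

## 5 Examples: Sharpness of the Conditions

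The memories in both examples are tailored to the initial beliefs. The proofs are in Appendix D.

### 5.1 Two-Population Matching Pennies Games

**Game Description.** Each of two populations has one agent, with strategies $\{H,T\}$. The payoffs are $A_{12}=B$ and $A_{21}=-B$, where
$$B=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
The unique QRE is uniform play.

**Results.** Neither threshold of Theorem 1 can be raised.

**Theorem 4 (Optimality of the Primacy Thresholds).** *In this game, suppose that the initial beliefs are not both uniform.*

*(a) For every $p>1/2$ there are $\beta>0$ and memories, satisfying Assumption 1 and of primacy at most $p$, under which neither beliefs nor strategies converge.*

*(b) For every $p>1$ and every $\beta>1$ there are memories, satisfying Assumption 1 and of primacy at most $p$, under which $\inf_t\|\bar x(t)-x^*\|>0$.*

The mechanism in (a) is a form of parametric resonance. After $T$ rounds with weights $t^{-p}$, the distance to equilibrium is about $T^{p-1}$ and the learning rates are of order $1/T$. The agents then take turns raising their rates, and each fourfold increase nearly doubles the distance. There is room to amplify the distance by almost $\sqrt T$, which suffices when $p>1/2$.

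### 5.2 Two-Population Pure Coordination Games

**Game Description.** Each of two populations is a continuum. The payoffs are $A_{12}=A_{21}=B$, and $\beta=2$.

**Results.** Theorem 2 is false without its hypothesis on time scales.

**Theorem 5 (Oscillation with Infinitely Many Time Scales).** *In this game there are initial beliefs and memories satisfying Assumption 1 under which $\bar x(t)$ does not converge, and the variance of beliefs in each population stays bounded away from zero.*

## 6 Conclusions

Convergence of SFP in network games does not require agents to learn at related speeds. Competition tolerates any number of different memories, provided that primacy is at most $1/2$. Coordination tolerates any primacy, provided that there are finitely many time scales. Each proviso is needed. We have assumed that an agent applies one memory to all its neighbors. Neighbor-specific memories, and rates of convergence under coordination, are not treated here.

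## Appendix A: Proofs for Section 3

### Proof of Proposition 1

By (1), $\mu_j(k,t+1)=(1-\alpha_k(t))\mu_j(k,t)+\alpha_k(t)\bar x_j(t)$. Applying the linear map $v_i$ gives (2).

If $\bar x(t)\to x^*$ and $W_k(t)\to\infty$, the weighted averages (1) converge to $x_j^*$. Hence $x_k(t)\to f_i(v_i(x^*))$ for every $k$. Integrating over $k$ gives $x_i^*=f_i(v_i(x^*))$ by dominated convergence. ∎

### Proof of Lemma 1

We have $\nabla\psi_i=f_i$, and $z^\top\nabla^2\psi_i(u)z$ is $\beta$ times the variance of $z_s$ when $s$ is drawn from $f_i(u)$. Put $\ell=\beta\min\{f_i(u)_s: i\in V,\ u\in U_i,\ s\in S_i\}>0$. If $u\in U_i$ and the entries of $z$ sum to zero, then
$$\ell\|z\|^2\le z^\top\nabla^2\psi_i(u)z\le\beta\|z\|^2.\tag{3}$$
The upper bound holds for all $z$.

Item 2 follows from the definition of $D$. Taylor's formula and (3) give the bounds on $D$ and the upper bound on $f_i$ in item 1. The lower bound on $f_i$ then follows from item 2 and the Cauchy–Schwarz inequality.

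Finally, both $D(u,u')$ and $D(u',u)$ equal $\frac12(u-u')^\top\nabla^2\psi_i(u')(u-u')+O(\|u-u'\|^3)$, uniformly on $U_i$. With item 1, this gives item 3. ∎

## Appendix B: Proofs for Section 4.1

### Proof of Theorem 1

For $x,y\in\Delta$, the quadratic $\theta\mapsto\sum_i\omega_ir_i(y+\theta(x-y))$ vanishes on $[0,1]$. Its coefficient of $\theta^2$ is therefore zero:
$$\sum_i\omega_i(x_i-y_i)\cdot\big(v_i(x)-v_i(y)\big)=0.\tag{4}$$
If $x$ and $y$ are QRE, Lemma 1 bounds the left side below by $\ell\sum_i\omega_i\|v_i(x)-v_i(y)\|^2$. So $v(x)=v(y)$, and hence $x=y$.

Let $u_i^*=v_i(x^*)$, and put
$$F_k(t)=D(u_k(t),u_i^*),\qquad G_k(t)=D(u_i^*,u_k(t)).$$
By Lemma 1, both are comparable to $\|u_k(t)-u_i^*\|^2$ and to $\|x_k(t)-x_i^*\|^2$.

Definition 1 forces $w_k(t)>0$. Rescale each agent's weights so that $w_k(1)=1$, and take $\Lambda\ge1$. Define
$$\rho(t)=t^{-p},\qquad R(t)=\Lambda+\sum_{\tau\le t}\rho(\tau),\qquad m_k(t)=\frac{\rho(t)}{\alpha_k(t)},\qquad m_k(0)=\lambda_k .$$
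Since $\rho/w_k$ is nonincreasing, for $t\ge1$ we have
$$m_k(t)\big(1-\alpha_k(t)\big)=m_k(t)-\rho(t)=\frac{\rho(t)}{w_k(t)}W_k(t-1)\le m_k(t-1).\tag{5}$$
In particular $m_k(t)\le R(t)$. Our Lyapunov function is
$$L(t)=\langle m_k(t-1)F_k(t)\rangle .$$

**Step 1: dissipation.** The definition of $D$ gives
$$F_k(t+1)=F_k(t)+(x_k(t)-x_i^*)\cdot\big(u_k(t+1)-u_k(t)\big)+D\big(u_k(t+1),u_k(t)\big).$$
Insert (2), write $\bar v_i-u_k=(\bar v_i-u_i^*)-(u_k-u_i^*)$, and apply Lemma 1. With all terms on the right evaluated at $t$,
$$F_k(t+1)\le(1-\alpha_k)F_k-\alpha_kG_k+\alpha_k(x_k-x_i^*)\cdot(\bar v_i-u_i^*)+\tfrac\beta2\alpha_k^2\|\bar v_i-u_k\|^2.\tag{6}$$

Multiply by $m_k(t)$ and apply $\langle\cdot\rangle$. The third term becomes $\rho(t)\sum_i\omega_i(\bar x_i-x_i^*)\cdot(\bar v_i-u_i^*)$, which is zero by (4). By linearity of $v_i$ and Jensen's inequality,
$$\|\bar v_i(t)-u_i^*\|^2\le C\|\bar x(t)-x^*\|^2\le C\langle G_k(t)\rangle.\tag{7}$$
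Thus $\frac\beta2\langle\|\bar v_i-u_k\|^2\rangle\le\kappa\langle G_k\rangle$ for a constant $\kappa$ depending only on $\Gamma$ and $\beta$. Using (5) on the first term, we obtain
$$L(t+1)\le L(t)-\big(1-\kappa\bar\alpha(t)\big)\rho(t)\langle G_k(t)\rangle.\tag{8}$$
Since $L\ge0$ and $\kappa\bar\alpha(t)\le\frac12$ for large $t$,
$$\sum_t\rho(t)\langle G_k(t)\rangle<\infty.\tag{9}$$
If $p\le1$, then $\sum_t\langle G_k(t)\rangle/t<\infty$, and Kronecker's lemma gives (c).

From now on, let $p<1$. Then $R(t)$ is of order $t^{1-p}$.

**Step 2: slow learners are near equilibrium.** By (2), convexity of the squared norm, and (5),
$$m_k(t)\|u_k(t+1)-u_i^*\|^2\le m_k(t-1)\|u_k(t)-u_i^*\|^2+\rho(t)\|\bar v_i(t)-u_i^*\|^2 .$$
The last term is summable by (7) and (9), and $m_k(0)\le\Lambda$. Hence, for every agent and every round,
$$m_k(t-1)\|u_k(t)-u_i^*\|^2\le C.\tag{10}$$

**Step 3: the rate of dissipation.** We claim that, for a suitable $\varepsilon(t)=CR(t-1)^{-1/2}$, all large $t$ and all $k$,
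$$G_k(t)\ge\big(1-\varepsilon(t)\big)\frac{m_k(t-1)}{R(t-1)}F_k(t).\tag{11}$$
There are two cases.

- If $m_k(t-1)\le(\ell/\beta)R(t-1)$, then (11) follows from $G_k\ge(\ell/\beta)F_k$.
- Otherwise, (10) gives $\|u_k(t)-u_i^*\|\le CR(t-1)^{-1/2}$. Item 3 of Lemma 1 yields $G_k\ge(1-\varepsilon(t))F_k$. Then (11) follows because $m_k(t-1)\le R(t-1)$ and $\varepsilon(t)\le1$ for large $t$.

Combining (8) and (11), for large $t$,
$$L(t+1)\le L(t)\exp\Big(-\big(1-\kappa\bar\alpha(t)-\varepsilon(t)\big)\frac{\rho(t)}{R(t-1)}\Big).\tag{12}$$

**Step 4: conclusion.** We have
$$\ln\frac{R(t)}{R(t-1)}\le\frac{\rho(t)}{R(t-1)}\le\frac Ct .$$
The series $\sum_t\bar\alpha(t)/t$ converges by Cauchy–Schwarz, and $\sum_t\varepsilon(t)/t$ converges because $p<1$. So (12) gives $L(t+1)\le C/R(t)\le Ct^{p-1}$. Since $L(t+1)=t^{-p}\langle F_k(t+1)/\alpha_k(t)\rangle$, this proves (a).

If $p\le1/2$, then (a) gives $\|\bar x(t+1)-x^*\|^2\le C\bar\alpha(t)\to0$. Proposition 1 now gives (b). ∎

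### Proof of Corollary 1

Here $W_k(t)$ is of order $t^{1-p}$ and $\bar\alpha(t)=O(1/t)$, so Assumption 1 holds. Theorem 1(a) gives $\|\bar x(t)-x^*\|=O(t^{p-1})$. By (1), any two beliefs about the same population differ by $O(t^{p-1})$, uniformly over agents. Hence $\sup_k\|x_k(t)-\bar x_i(t)\|=O(t^{p-1})$, which proves the upper bound.

For two agents $k,l$ as in the statement, with common prior weight $\lambda$,
$$u_k(t+1)-u_l(t+1)=\frac{\lambda}{W_k(t)}\big(u_k(1)-u_l(1)\big)\ne0 .$$
By Lemma 1, their strategies differ by at least a constant times $t^{p-1}$. One of them is at least half that far from $x_i^*$. ∎

## Appendix C: Proofs for Sections 4.2 and 4.3

### Two auxiliary lemmas

We use two published results.

- **Curve selection** [14]. If $y^0$ is a non-isolated point of a real analytic set $Z\subset\mathbb R^d$, there is an analytic curve $y(\theta)$, defined near $0$, with $y(0)=y^0$ and $y(\theta)\in Z\setminus\{y^0\}$ for small $\theta>0$.
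- **Ax's theorem** [3]. Let $r\ge1$. If $\eta_1,\dots,\eta_r\in\mathbb C[[\theta]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(\eta_1,\dots,\eta_r,e^{\eta_1},\dots,e^{\eta_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma 2.** *Let $Q:(0,\infty)^d\to\mathbb R^d$ be a bounded rational map whose denominators do not vanish on $(0,\infty)^d$. Then the equation $y=Q(e^{y_1},\dots,e^{y_d})$ has finitely many solutions in $\mathbb R^d$.*

*Proof.* The solutions form a compact real analytic set. If it is infinite, curve selection gives a nonconstant analytic curve $y(\theta)$ that satisfies the equation for small $\theta>0$, and hence identically near $0$.

Let $\eta_1,\dots,\eta_r$ be a basis of the $\mathbb Q$-span of the series $y_a(\theta)-y_a(0)$, where $1\le a\le d$. Then $r\ge1$. Put $K=\mathbb C(e^{\eta_1},\dots,e^{\eta_r})$. Some positive integer power of each $e^{y_a}$ lies in $K$, so $e^{y_a}$ is algebraic over $K$. By the equation, so is each $y_a$, and therefore so is each $\eta_b$. The field in Ax's theorem thus has transcendence degree at most $r$, a contradiction. ∎

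**Lemma 3.** *Let $z(t)=(z_g(t))_g$ be a bounded sequence in a finite product of Euclidean spaces, with $z(t+1)-z(t)\to0$. Let the $H_g$ be continuous vector-valued maps on the product. Assume the following.*

*(F) For every point $z^0$ and every set $I$ of indices, only finitely many $z$ satisfy both $H_g(z)=0$ for $g\in I$ and $z_g=z_g^0$ for $g\notin I$.*

*(M) For every $g$ and $\varepsilon>0$: if $t_n\to\infty$, $t_n'>t_n$, and $\|H_g(z(\tau))\|\ge\varepsilon$ whenever $t_n\le\tau<t_n'$, then $z_g(t_n')-z_g(t_n)\to0$.*

*Then $z(t)$ converges.*

*Proof.* Let $\Omega$ be the set of limit points, and suppose that it has more than one element. Put $I(z)=\{g:H_g(z)=0\}$. Choose $z^0\in\Omega$ for which $I=I(z^0)$ has the fewest elements. Choose $r,\varepsilon>0$ such that the closed ball of radius $r$ about $z^0$ does not contain $\Omega$, and such that $\|H_g\|\ge\varepsilon$ on this ball for all $g\notin I$.

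Fix $r'\in(0,r)$. Take $t_n\to\infty$ with $z(t_n)\to z^0$. Let $t_n'$ be the first round after $t_n$ with $\|z(t_n')-z^0\|\ge r'$. It exists by the choice of $r$. Since the increments vanish, a subsequence of $z(t_n')$ converges to some $z'\in\Omega$ with $\|z'-z^0\|=r'$.

By (M), $z_g'=z_g^0$ for $g\notin I$. Also $I(z')\subseteq I$, so $I(z')=I$ by minimality. Thus $z'$ solves the system in (F). Different values of $r'$ give different solutions, contradicting (F). ∎

### Proof of Theorem 2

**Step 1: the potential.** Let $\chi_i(u)=u\cdot f_i(u)-\psi_i(u)$. This is $-1/\beta$ times the entropy of $f_i(u)$. Define the bounded sequence
$$\Psi(t)=\Phi(\bar x(t))-\langle\chi_i(u_k(t))\rangle .$$
A prime will denote the value at round $t+1$. The definition of $D$ gives
$$\chi_i(u_k')-\chi_i(u_k)=u_k'\cdot(x_k'-x_k)-D(u_k',u_k)\le u_k'\cdot(x_k'-x_k).$$
Taylor's formula and the potential property give
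$$\Phi(\bar x')-\Phi(\bar x)\ge\langle\bar v_i\cdot(x_k'-x_k)\rangle-C\|\bar x'-\bar x\|^2 .$$
By (2), $u_k'-u_k=\alpha_k(\bar v_i-u_k)$ and $\bar v_i-u_k'=(1-\alpha_k)(\bar v_i-u_k)$. Lemma 1 therefore yields
$$(\bar v_i-u_k')\cdot(x_k'-x_k)\ge\ell\alpha_k(1-\alpha_k)\|\bar v_i-u_k\|^2,\qquad\|\bar x'-\bar x\|^2\le C\langle\alpha_k^2\|\bar v_i-u_k\|^2\rangle .$$
Together these give
$$\Psi(t+1)-\Psi(t)\ge\big(\ell-\kappa'\bar\alpha(t)\big)\langle\alpha_k\|\bar v_i-u_k\|^2\rangle,$$
where $\kappa'$ depends only on $\Gamma$ and $\beta$. Since $\kappa'\bar\alpha(t)\le\ell/2$ for large $t$,
$$\sum_t\big\langle\alpha_k(t)\|\bar v_i(t)-u_k(t)\|^2\big\rangle<\infty.\tag{13}$$

**Step 2: consensus within groups.** For a group $g\subset N_i$, let $\mathbb E_g$ denote the average over its members. Define
$$z_g=\mathbb E_gu_k,\qquad\sigma_g^2=\mathbb E_g\|u_k-z_g\|^2,\qquad e_g^2=\mathbb E_g\|\bar v_i-u_k\|^2=\|\bar v_i-z_g\|^2+\sigma_g^2 .$$
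By (13), $\sum_ta_ge_g^2<\infty$. By (2) and the triangle inequality in $L^2$,
$$\|z_g'-z_g\|\le Ma_ge_g,\qquad|\sigma_g'-\sigma_g|\le Ma_ge_g.\tag{14}$$
Since $\sigma_g\le e_g$ and $a_g\le1$, we get $|(\sigma_g')^2-\sigma_g^2|\le Ca_ge_g^2$. So $\sigma_g^2$ converges. Its limit is zero, because $\sum_ta_g\sigma_g^2<\infty$ while $\sum_ta_g=\infty$.

**Step 3: convergence of the group means.** Define
$$X_i(z)=\sum_{g\subset N_i}\nu_i(g)f_i(z_g),\qquad H_g(z)=v_i(X(z))-z_g\quad(g\subset N_i).$$
By Step 2, $\bar x(t)-X(z(t))\to0$. Hence $\|H_g(z(t))\|\le e_g(t)+o(1)$. We check the hypotheses of Lemma 3.

The sequence $z(t)$ is bounded. Its increments vanish by (14), since $(a_ge_g)^2\le a_ge_g^2\to0$.

For (M), suppose that $t$ is large and $\|H_g(z(t))\|\ge\varepsilon$. Then $e_g(t)\ge\varepsilon/2$, so (14) gives $\|z_g'-z_g\|\le(2M/\varepsilon)a_ge_g^2$. The right side is summable in $t$, which proves (M).

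For (F), the case $I=\emptyset$ is trivial. Otherwise, fix the blocks outside $I$ and let $y=(\beta z_g)_{g\in I}$. The equations read $y_g=\beta v_i(X(z))$. Their right sides are bounded rational functions of the exponentials of the coordinates of $y$, with positive denominators. So Lemma 2 applies.

Thus $z(t)$ converges, and so does $\bar x(t)$. Proposition 1 completes the proof. ∎

### Proof of Theorem 3

**(a)** The proof of Theorem 2 used square summability only to ensure $\kappa'\bar\alpha(t)\le\ell/2$ for large $t$. Steps 1–3 of the proof of Theorem 1 used it only to ensure $\kappa\bar\alpha(t)\le1/2$. Both bounds hold when $\alpha_0$ is small.

Inequality (12) then gives $L(t+1)\le CR(t)^{-(1-\kappa\alpha_0)}$. Since $m_k(t)\ge t^{-p}$,
$$\langle F_k(t+1)\rangle\le Ct^{\,p-(1-\kappa\alpha_0)(1-p)}.$$
The exponent is negative for small $\alpha_0$ because $p<1/2$. Hence $\bar x(t)\to x^*$, and Proposition 1 applies.

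**(b)** Let $\mathcal F_t$ be the history before the observations of round $t$. The observation errors are bounded martingale differences. By Assumption 1, their series with coefficients $\alpha_k(t)$ converges almost surely. By Kronecker's lemma, their contribution to (1) tends to zero. So the convergence statement of Proposition 1 holds almost surely, and it suffices to show that $\bar x(t)$ converges.

We still have $u_k(t)\in U_i$. Equation (2) gains a term $\alpha_k(t)\xi_k(t)$, where $\xi_k(t)$ is bounded, has conditional mean zero, and $\sum_t\alpha_k(t)\xi_k(t)$ converges almost surely.

*Competition.* We may take $p=1/2$. Inequality (6) holds in conditional expectation, with its last term replaced by $C\alpha_k^2$. Hence
$$\mathbb E[L(t+1)\mid\mathcal F_t]\le L(t)+Ct^{-1/2-q}.$$
So $L(t)+C\sum_{\tau\ge t}\tau^{-1/2-q}$ is a nonnegative supermartingale, and $L$ is almost surely bounded. Therefore $\langle F_k(t+1)\rangle\le\sqrt t\,\bar\alpha(t)L(t+1)\to0$.

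*Potential games.* Now $\Psi$ is a smooth function of the finitely many vectors $u_k$. Its gradient in $u_k$ is $\omega_i\nu_i(\{k\})\nabla^2\psi_i(u_k)(\bar v_i-u_k)$. By Taylor's formula and (3),
$$\mathbb E[\Psi(t+1)\mid\mathcal F_t]\ge\Psi(t)+\ell\langle\alpha_k\|\bar v_i-u_k\|^2\rangle-C\bar\alpha(t)^2 .$$
Taking expectations and summing shows that (13) holds almost surely.

Apply Lemma 3 with one agent per group, so that $H_k(z(t))=\bar v_i(t)-u_k(t)$. The increments vanish because $\bar\alpha(t)\to0$, and (F) is unchanged. On an interval of rounds where $\|H_k\|\ge\varepsilon$, the displacement of $u_k$ is at most
$$\varepsilon^{-1}\sum\alpha_k\|H_k\|^2+\Big\|\sum\alpha_k\xi_k\Big\|,$$
with both sums taken over the interval. Both are segments of convergent series, so (M) holds. ∎

## Appendix D: Proofs for Section 5

### Proof of Theorem 4

Let $y_1=\mu_{2H}-\mu_{2T}$ describe the belief of agent 1, and let $y_2=\mu_{1T}-\mu_{1H}$ describe that of agent 2. Then $x_{iH}-x_{iT}=\tanh(\beta y_i)$, the QRE corresponds to $y=0$, and one round acts by
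$$y_1'=y_1+\alpha_1\big(\tanh(\beta y_2)-y_1\big),\qquad y_2'=y_2+\alpha_2\big(-\tanh(\beta y_1)-y_2\big).\tag{15}$$
This system is invariant under $(y_1,y_2,\alpha_1,\alpha_2)\mapsto(y_2,-y_1,\alpha_2,\alpha_1)$, which exchanges the roles of the agents.

For rates in $(0,1)$, a nonzero point is never mapped to zero. Indeed, $y'=0$ forces both $\operatorname{sign}y_1=-\operatorname{sign}y_2$ and $\operatorname{sign}y_2=\operatorname{sign}y_1$.

**Lemma 4 (Amplification).** *For every $\theta\in(1,2)$ there are $\beta\ge1$ and $\eta,\delta,\gamma_0\in(0,1/8)$ with the following property. Suppose that $0<\gamma\le\gamma_0$, $0<|y_1|\le\delta$ and $|y_2|\le\eta|y_1|$. Then at most $1/\gamma$ rounds with $(\alpha_1,\alpha_2)=(\gamma,4\gamma)$ lead to a point $\tilde y$ with*
$$|\tilde y_2|\ge\theta|y_1|,\qquad|\tilde y_1|\le\eta|\tilde y_2|.$$
*The same holds with the agents exchanged.*

*Proof.* Let $\xi(n)$ be the $n$-th iterate divided by the starting value of $y_1$, and put $h=\beta\gamma$. Recall that $|\tanh z-z|\le|z|^3/3$. As long as $\|\xi\|_\infty\le3$, equation (15) reads
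$$\xi'=\xi+h\big((\xi_2,-4\xi_1)+e\big),\qquad\|e\|_\infty\le12/\beta+36\beta^2\delta^2 .$$
This is a perturbed Euler scheme for a linear system whose solution from $(1,0)$ is $(\cos2s,-2\sin2s)$. The discrete Gronwall inequality gives an absolute constant $C_0$ such that, for $nh\le1$,
$$\big\|\xi(n)-(\cos2nh,-2\sin2nh)\big\|_\infty\le\varepsilon:=C_0\big(\eta+1/\beta+\beta^2\delta^2+\beta\gamma_0\big).$$
Here we require $\varepsilon\le1$, which maintains $\|\xi\|_\infty\le3$ by induction.

Choose $\beta$ large, then $\eta$ and $\delta$ small, and then $\gamma_0\le\eta/(4\beta)$. This makes $\varepsilon$, $h$ and $\|e\|_\infty$ as small as we wish. Since $\cos2<0$, there is a first $n\le1/h\le1/\gamma$ with $\xi_1(n)\le0$. One round changes $\xi_1$ by at most $4h$, so $|\xi_1(n)|\le4h\le\eta$. Hence $|\cos2nh|\le\varepsilon+\eta$, and
$$|\xi_2(n)|\ge2\sqrt{1-(\varepsilon+\eta)^2}-\varepsilon\ge\theta$$
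when $\varepsilon$ and $\eta$ are small enough. As $\theta>1$, we also have $|\xi_1(n)|\le\eta|\xi_2(n)|$. ∎

**Proof of (a).** We may assume $1/2<p<1$. Choose $\theta\in(1,2)$ with $(1-p)\ln4<\ln\theta$, which is possible because $2(1-p)<1$. Take $\beta,\eta,\delta,\gamma_0$ from Lemma 4. Starting from $\lambda_i=w_i(1)=1$, we alternate between quiet phases and bursts.

*Quiet phase.* Both agents keep $t^pw_i(t)$ constant. Consider what would happen if this phase lasted forever. Then $\alpha_i(t)=(1-p+o(1))/t$, and Theorem 1(a) gives $y(t)\to0$. For the nonzero complex number $\zeta=y_1+\mathrm iy_2$, equation (15) becomes
$$\zeta(t+1)=\zeta(t)\Big(1-\frac{1-p}{t}\big(1+\mathrm i\beta+o(1)\big)\Big).$$
So $|\zeta(t)|=t^{p-1+o(1)}$, and the argument of $\zeta(t)$ tends to $-\infty$ with vanishing increments. There are therefore arbitrarily large rounds $T$ with
$$|y_2(T)|\le\eta|y_1(T)|,\qquad|y_1(T)|=T^{p-1+o(1)}\le\delta,\qquad\alpha_i(T-1)\le1/T .$$
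We end the quiet phase just before such a round $T$, chosen below.

*Burst.* Apply Lemma 4 successively with $\gamma=4^j/T$ for $j=0,1,\dots$, exchanging the agents each time. The pairs of rates are
$$(1,4)/T,\quad(16,4)/T,\quad(16,64)/T,\quad\dots$$
Stop when an application ends with $\|y\|_\infty>\delta$.

Let $n$ be the least integer with $\theta^n|y_1(T)|>\delta$. By the choice of $\theta$,
$$B_T:=4^n/T=T^{(1-p)\ln4/\ln\theta-1+o(1)}\to0 .$$
For large $T$ we have $B_T\le\gamma_0$. Lemma 4 is then applicable throughout, and the burst stops after at most $n$ applications. All rates in the burst are at most $B_T$. For the $r$-th burst, choose $T$ so large that $B_T\le\min(\gamma_0,2^{-r})$.

*The hypotheses hold.* Rates do not decrease on entering a burst or during it, so neither does $w_i=\alpha_iW_i$. Hence the system has primacy at most $p$. In particular $w_i(t)\ge t^{-p}$, so $W_i(t)\to\infty$.

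A burst contributes at most $\sum_{j<n}16\cdot4^j/T\le6B_T$ to $\sum_t\bar\alpha(t)^2$. In a quiet phase $w_i$ decreases, so
$$\frac1{\alpha_i(t)}=1+\frac{W_i(t-1)}{w_i(t)}\ge1+\frac1{\alpha_i(t-1)}.$$
The quiet phase after the burst thus contributes at most $\sum_{j\ge1}(B_T^{-1}+j)^{-2}\le B_T$. Since $B_T\le2^{-r}$, Assumption 1 holds.

Finally, $\liminf_t\|y(t)\|_\infty=0$ and $\limsup_t\|y(t)\|_\infty\ge\delta$. So neither beliefs nor strategies converge. ∎

**Proof of (b).** By symmetry, assume $y_2(1)\ne0$. Since $\beta>1$, we can choose $0<\varepsilon<\delta\le|y_2(1)|$ with
$$\tanh(\beta(\delta-\varepsilon))\ge\delta+\varepsilon .$$
Put $c=\varepsilon(p-1)/(2p)$. Choose $1=T_0<T_1<\cdots$ such that $\prod_{T_n\le t<T_{n+1}}(1-c/t)\le\varepsilon/2$. In phase $n$, which consists of the rounds $T_n\le t<T_{n+1}$, one agent is active and the other passive:
$$\alpha_{\rm active}(t)=c/t,\qquad\alpha_{\rm passive}(t)=c\,T_n^{p-1}t^{-p}.$$
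Agent 1 is active in even phases and agent 2 in odd phases.

Each sequence $t^p\alpha_i(t)$ is nondecreasing, and hence so is $t^pw_i(t)=t^p\alpha_i(t)W_i(t)$. We have $\bar\alpha(t)\le c/t$, and each active phase multiplies $W_i$ by at least $2/\varepsilon$. So all the hypotheses hold.

We show by induction that the passive coordinate has modulus at least $\delta$ at the start of each phase. This is true for phase $0$. During phase $n$, the passive coordinate moves by at most
$$2cT_n^{p-1}\sum_{t\ge T_n}t^{-p}\le\frac{2cp}{p-1}=\varepsilon .$$
It therefore keeps its sign and has modulus at least $\delta-\varepsilon$.

At the end of the phase, the active coordinate is a convex combination of its starting value, with weight $\pi\le\varepsilon/2$, and of numbers of one sign with modulus at least $\delta+\varepsilon$. Since $\delta+\varepsilon<1$, its modulus is at least $(1-\pi)(\delta+\varepsilon)-\pi\ge\delta$. This coordinate is passive in the next phase, which completes the induction. Thus $\|y(t)\|_\infty\ge\delta-\varepsilon$ for all $t$. ∎

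### Proof of Theorem 5

Make the two populations identical copies, so that their mean plays always agree. Let $y_k\in[-1,1]$ be the probability that agent $k$ assigns to $H$ minus the probability it assigns to $T$. With $\phi(y)=\tanh2y$, one round acts by
$$y_k'=y_k+\alpha_k(X-y_k),\qquad X=\int\phi(y_k)\,d\nu(k).$$
It suffices to prescribe rates in $[0,1)$.

**The population.** Define $b\in(0,1/4)$ by $\sinh2b=1/2$. The even function $m(s)=1/\phi'(s)=\frac12\cosh^22s$ increases from $1/2$ to $5/8$ on $[0,b]$.

A mass $3/4$ of the agents are *carriers*. Their beliefs will always have the form $y_k=Y_k(s)$ for a common parameter $s\in[-b,b]$:

- a mass $1/2$ has $Y_k(s)=s$;
- a mass $1/8$ has $Y_k(s)=\max(s,c_k)$;
- a mass $1/8$ has $Y_k(s)=\min(s,-c_k)$.

In each of the last two classes, the thresholds $c_k\in(0,b)$ are distributed with mass density $m'$.

The carriers with $Y_k(s)=s$ have mass $m(s)$. So the carriers' contribution to $X$ has derivative $m(s)\phi'(s)=1$ in $s$. It vanishes at $s=0$ by symmetry, and therefore equals $s$.

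The remaining agents form two *reserves* of mass $1/8$ each, with beliefs $b+e_+$ and $-b-e_-$, where $e_\pm>0$. Thus
$$X=s+d,\qquad d=\tfrac18\big(\phi(b+e_+)-\phi(b+e_-)\big).$$
The number $d$ has the sign of $e_+-e_-$, and $|d|\le|e_+-e_-|/4$.

Let $\mathcal S(\varepsilon)$ be the state with $s=-b$, $e_+=2\varepsilon$ and $e_-=\varepsilon$. We start from $\mathcal S(1/4)$. One stage, beginning at $\mathcal S(\varepsilon)$, consists of two parts of $n$ rounds each, with $n$ large.

**Sweep.** The reserves have rate zero, so $d>0$ is constant. Raise $s$ from $-b$ to $b$ in increments $h=2b/n<d/2$. A carrier with $Y_k(s+h)=Y_k(s)$ gets rate zero. Any other carrier satisfies $s\le Y_k(s)<Y_k(s+h)\le s+h$. It makes the required move with rate
$$\alpha_k=\frac{Y_k(s+h)-Y_k(s)}{s+d-Y_k(s)}\in(0,2h/d].$$

**Reset.** Only the upper reserve has a nonzero rate. Lower $e_+$ from $2\varepsilon$ to $\varepsilon/2$ in $n$ equal decrements. Throughout, $|d|\le\varepsilon/4$. So the upper reserve lies above $X=b+d$ by $e_+-d\in[\varepsilon/4,9\varepsilon/4]$, and the required rate lies in $[2/(3n),6/n]$.

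The stage ends in the mirror image of $\mathcal S(\varepsilon/2)$ under $y\mapsto-y$. We repeat it with the signs reversed, and continue in this way forever.

**The hypotheses hold.** For fixed $\varepsilon$, a stage contributes $O(1/n)$ to $\sum_t\bar\alpha(t)^2$. Choose $n$ so that the $r$-th stage contributes at most $2^{-r}$.

Each reserve accumulates rates summing to at least $2/3$ in every second stage. Each carrier travels the same positive distance in every sweep, and moves at most $2\alpha_k$ per round. Hence $\sum_t\alpha_k(t)=\infty$ for every agent, and Assumption 1 holds.

At the ends of successive sweeps, we have alternately $X>b$ and $X<-b$. So $\bar x(t)$ does not converge. The two reserves always remain more than $2b$ apart, so the variance of beliefs is bounded away from zero. ∎
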